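# Growth of Adjoint Gradients with the Binding Rate for Reaction-Diffusion Systems in Protein Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Tomlin showed that the least-squares cost used to identify a reaction-diffusion network of bindings, dissociations and conversions has bounded gradients for any network topology. We ask how large these gradients can be when the binding constants reach $K$ and all other parameters stay in fixed ranges. We construct a network of 13 species whose gradients, for suitable parameters and data, are at least $\exp(c_0K^{2/3})$ on every bounded Lipschitz domain. In one space dimension this exponent is optimal: every network obeys the upper bound $\exp(CK^{2/3})$. On smooth convex domains of any dimension, the upper bound holds with every exponent above $2/3$ if the diffusivities are equal, and with some exponent below $1$ otherwise. On such domains the optimal exponent for spatially constant initial values is $1/2$. On suitable nonconvex cones in $\mathbb R^3$, the exponent of our example comes arbitrarily close to $1$, the value given by Gronwall's inequality.

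## 1 Introduction

The parameters and hidden initial values of a protein network are often estimated by minimizing the distance between a reaction-diffusion model and a measured concentration. Yang and Tomlin [1] compute the gradients of this cost from an adjoint system. They prove that the gradients are finite for every topology, provided that no reaction combines a binding with a dissociation. Rate constants, however, range over many orders of magnitude, so the size of the bound matters. If the binding constants are at most $K$ and the concentrations are bounded, Gronwall's inequality gives $\exp(CK)$. One may hope for much better, because a molecule can bind only a few times before it must wait for a slow dissociation.

Three lines of work bear on this question. $(i)$ *Global existence theory* bounds the solution for triangular systems [2] and for all quadratic systems with mass control [3]. Its constants depend on the rates. $(ii)$ *Strong competition theory* gives Hölder and Lipschitz bounds that are independent of the rate [4, 5, 6, 7]. These concern the solution, and not its derivative with respect to the parameters. $(iii)$ *Sensitivity bounds* for reaction networks, such as [8, 9], treat well-mixed systems at or near equilibrium. We know of no earlier bound of the form $\exp(CK^\gamma)$ with $\gamma<1$ for general binding networks, and of no matching example.

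In this article, we prove that the gradients can grow like $\exp(c_0K^\gamma)$, and we locate the worst-case exponent $\gamma$ as follows. The upper bounds hold for every network of the class in [1] (Theorem 1). The lower bounds come from explicit networks with equal diffusivities (Theorem 2).

| Setting | Lower bound on $\gamma$ | Upper bound on $\gamma$ |
|---|---|---|
| Smooth convex domain, constant initial values | $1/2$ | $1/2$ |
| Interval | $2/3$ | $2/3$ |
| Smooth convex domain, equal diffusivities | $2/3$ | any number above $2/3$ |
| Smooth convex domain | $2/3$ | some number below $1$ |
| Suitable cones in $\mathbb R^3$, equal diffusivities | arbitrarily close to $1$ | $1$ (Gronwall) |

Thus no polynomial bound is possible, and diffusion makes the worst case worse. The example concentrates its binding flux in a front of width $K^{-1/3}$, where the flux drives an unstable switch at rate $K^{2/3}$. The upper bounds rest on a weighted energy whose growth is governed by the square root of $K$ times the binding flux.

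## 2 Reaction-Diffusion Systems in Protein Networks

Let $\Omega\subset\mathbb R^\eta$ be a bounded domain with outer normal $\nu$. For $i=1,\dots,N$, consider

$$\partial_tu_i-d_i\Delta u_i=f_i(u,k)\ \text{ in }\Omega\times(0,T),\qquad \partial_\nu u_i=0,\qquad u_i(\cdot,0)=u_i^0. \tag{1}$$

As in [1], species $i$ has a *category* $m_i\ge1$, the number of proteins it contains, and $m_1\le\dots\le m_N$. Each reaction $\rho$ is one of the following.

- A *binding* $a+b\to p$ with $m_p=m_a+m_b$ and flux $R_\rho=k_\rho u_au_b$. We allow $a=b$.
- A *dissociation* $l\to a+b$ with $m_l=m_a+m_b$, or a *conversion* $l\to a$ with $m_l=m_a$. The flux is $R_\rho=k_\rho u_l$.

The function $f_i$ is the sum $f_i^+$ of the fluxes that produce $i$, minus the sum of those that consume it. Reactants and products are always counted with multiplicity. On a smooth domain, (1) has a unique global solution that is bounded on $\Omega\times(0,T)$ and smooth for $t>0$ [1, 2].

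Given an observation matrix $F$ and data $c\in L^2$, the cost is

$$J(\theta)=\frac12\int_0^T\!\!\int_\Omega|Fu-c|^2\,dx\,dt,\qquad\theta=(d,k,I),$$

where $I$ collects the initial values of the unobserved species. For $K\ge2$, let $\Theta_K$ be the set of parameters with

$$d^L\le d_i\le d^U,\qquad I^L\le u_i^0\le I^U,\qquad k^L\le k_\rho\le\begin{cases}K&\text{for bindings,}\\k^U&\text{otherwise.}\end{cases}$$

All bounds except $K$ are fixed and positive. Constants $C,C_j,c_j$ are positive and never depend on $K$ or on $\theta\in\Theta_K$. Our question is: *how fast can*

$$\|\nabla J\|:=|\nabla_dJ|+|\nabla_kJ|+\|\nabla_IJ\|_{L^2(\Omega)}$$

*grow with $K$?*

### 2.1 Bounds on concentrations and binding fluxes

Since $\sum_im_if_i=0$, the integral $\int_\Omega\sum_im_iu_i$ is conserved. Each binding lowers the number of molecules by one, and dissociations raise it at a bounded rate. Integrating $\sum_if_i$ therefore gives

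$$\sum_\rho\int_0^T\!\!\int_\Omega R_\rho\,dx\,dt\le C. \tag{2}$$

We also need a local version of (2). Let $P_t^i$ be the Neumann heat semigroup with diffusivity $d_i$.

**Proposition 1.** *Let $\Omega$ be smooth and convex. There is $\beta\in(0,1]$, depending only on $\Omega,T,d^L,d^U$, with the following property. For each $\alpha\in(0,\beta)$ and all $\theta\in\Theta_K$, we have $u_i\le C$ and*

$$\int_{t-\tau}^tP^i_{s-t+\tau}R_\rho(s)\,ds\le C(\tau/t)^{\alpha/2} \tag{3}$$

*for every $i$, every binding $\rho$, and $0<2\tau\le t\le T$. If the diffusivities are equal, one can take $\beta=1$.*

The proof is given in Appendices A and B.

## 3 Upper Bounds for the Adjoint-Based Gradients

In this section $\Omega$ is smooth and convex. Put $g=F^\top(Fu-c)$, and let $f_u$ be the Jacobian of $f$. The adjoint system is

$$-\partial_t\mu_i-d_i\Delta\mu_i=(f_u^\top\mu)_i-g_i,\qquad\partial_\nu\mu_i=0,\qquad\mu(\cdot,T)=0.$$

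For a given reaction, let $\mu_S$ and $\mu_P$ be the sums of $\mu_i$ over its reactants and over its products. By [1, Theorem 2], $\nabla_IJ$ consists of the unobserved components of $-\mu(\cdot,0)$, and

$$\partial_{d_i}J=\iint\nabla u_i\cdot\nabla\mu_i,\qquad\partial_{k_\rho}J=\frac1{k_\rho}\iint R_\rho(\mu_S-\mu_P). \tag{4}$$

**Theorem 1.** *Let $\Omega$ be smooth, bounded and convex. For every network, $\|\nabla J(\theta)\|\le\exp(CK^\gamma)$ for $\theta\in\Theta_K$ in each of the following cases:*

- *(a) $\eta=1$ and $\gamma=2/3$;*
- *(b) the diffusivities are equal and $\gamma$ is any fixed number above $2/3$;*
- *(c) $\gamma$ is a certain number below $1$ that depends only on $\Omega,T,d^L,d^U$;*
- *(d) all initial values are spatially constant and $\gamma=1/2$.*

We begin with the linearized system

$$\partial_tv_i-d_i\Delta v_i=(f_uv)_i,\qquad\partial_\nu v_i=0. \tag{5}$$

For fixed $K$, each $u_i$ is bounded away from zero, so we may define

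$$z_i=\frac{v_i}{u_i},\qquad e_i=\frac{v_i^2}{u_i},\qquad e=\sum_ie_i,\qquad E(t)=\int_\Omega e\,dx.$$

This is the Fisher information norm of $v$, which is used at equilibrium in [8]. We also set

$$V=1+\sum_{\text{bindings}}\sqrt{k_\rho R_\rho},\qquad\kappa(s,t)=\max_i\sup_{s\le s'\le t}\Big\|\int_{s'}^tP^i_{t'-s'}V(t')\,dt'\Big\|_\infty.$$

The quantity $\kappa$ is a Kato norm. The last step of the next proof is the idea of Khas'minskii's lemma [13].

**Lemma 1.** *There are constants $\kappa_0>0$ and $C_0\ge1$ such that $\kappa(s,t)\le\kappa_0$ implies $E(t)\le C_0E(s)$ for every solution of (5).*

*Proof.* Direct computation gives

$$(\partial_t-d_i\Delta)e_i=-2d_iu_i|\nabla z_i|^2+2z_i(f_uv)_i-z_i^2f_i.$$

A binding $a+b\to p$ with flux $R$ has linearized flux $R(z_a+z_b)$. Its contribution to the equation for $e_a$ is

$$-Rz_a^2-2Rz_az_b\le-Rz_a^2+\sqrt{k_\rho R}\,(e_a+e_b),$$

and symmetrically for $e_b$. Its contribution for $e_p$ is

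$$2Rz_p(z_a+z_b)-Rz_p^2\le2R(z_a^2+z_b^2).$$

A dissociation or conversion of $l$ contributes $-k_\rho e_l$ for $e_l$, and at most $k_\rho e_l$ for each product.

Let $D_i$ be the sum of $R_\rho z_i^2$ over the occurrences of $i$ as a reactant of a binding. The product of a binding has a larger index than its reactants, so

$$(\partial_t-d_i\Delta)e_i+D_i\le G_i:=CVe+2\sum_{j<i}D_j. \tag{6}$$

Put $Z=\int_s^t\int_\Omega Ve$. Integrating (6) and using induction on $i$, we obtain

$$E(t)+\sum_i\int_s^t\!\!\int_\Omega(D_i+G_i)\le C\,(E(s)+Z). \tag{7}$$

By (6), we also have $e_i(t')\le P^i_{t'-s}e_i(s)+\int_s^{t'}P^i_{t'-s'}G_i(s')\,ds'$. Multiply by $V(t')$, integrate, and use the symmetry of $P^i$ and (7). The result is $Z\le C\kappa(s,t)(E(s)+Z)$. If $C\kappa\le1/2$, then $Z\le E(s)$, and (7) finishes the proof. ∎

**Lemma 2.** *If $[0,T]$ is divided into $n$ intervals, on each of which $\kappa\le\kappa_0$, then $\|\nabla J\|\le CKC_0^{n/2}$.*

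*Proof.* Passing to a subinterval does not increase $\kappa$, so $E(t)\le C_0^nE(s)$ whenever $s\le t$. Let $H(s)=\sum_i\int_\Omega u_i\mu_i^2$, and solve (5) from $v_i(s)=u_i(s)\mu_i(s)$. Then $E(s)=H(s)$. Since $\frac d{dt}\int\mu\cdot v=\int g\cdot v$ and $u_i\le C$,

$$H(s)=-\int_s^T\!\!\int_\Omega g\cdot v\le C\,(C_0^nH(s))^{1/2}.$$

Hence $H\le CC_0^n$. As $u_i^0\ge I^L$, this bounds $\nabla_IJ$.

Next, integration by parts gives

$$H'=\int_\Omega\sum_i\big(2d_iu_i|\nabla\mu_i|^2+2u_i\mu_ig_i\big)+\sum_\rho\int_\Omega R_\rho\Big[\sum_{\rm products}\mu_i^2-\sum_{\rm reactants}\mu_i^2-2\mu_S(\mu_P-\mu_S)\Big].$$

The bracket is at least $\frac12\sum_{\rm products}\mu_i^2-C\sum_{\rm reactants}\mu_i^2$. For a reactant $i$ we have $R_\rho\mu_i^2\le CKu_i\mu_i^2$. Integrating in time, we find

$$\sum_i\iint u_i|\nabla\mu_i|^2+\sum_\rho\iint R_\rho(\mu_S^2+\mu_P^2)\le CKC_0^n. \tag{8}$$

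Finally, let $M$ be a constant upper bound for the $u_i$. Multiplying (1) by $\log(u_i/M)\le0$ and using $f_i\ge-CKu_i$ gives $\iint|\nabla u_i|^2/u_i\le CK$. Together with (2), (8) and the Cauchy–Schwarz inequality, this bounds both expressions in (4). ∎

*Proof of Theorem 1.* By Lemma 2, it suffices to divide $[0,T]$ into $O(K^\gamma)$ intervals with $\kappa\le\kappa_0$. Note that $\iint V^2\le CK$ by (2).

(a) In one dimension, the kernel of $P^i_t$ has $L^2$ norm at most $Ct^{-1/4}$. Thus

$$\kappa(s,t)\le C(t-s)^{1/4}\|V\|_{L^2(\Omega\times(s,t))}.$$

Divide $[0,T]$ into at most $2n$ intervals, each of length at most $T/n$ and each carrying at most $CK/n$ of $\iint V^2$. On each of them $\kappa\le CK^{1/2}n^{-3/4}$, so $n=O(K^{2/3})$ suffices.

(b), (c) Fix $\alpha<\beta$ and divide $[t/2,t]$ into $n$ equal intervals. By (3) and the Cauchy–Schwarz inequality, each has

$$\kappa\le T/n+C(Kt)^{1/2}n^{-(2+\alpha)/4}.$$

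So $n=O(1+(Kt)^{2/(2+\alpha)})$ suffices. Since $V\le CK$, a single interval covers $[0,c_1/K]$ for small $c_1$. Summing over dyadic $t$ between $c_1/K$ and $T$ gives $O(K^{2/(2+\alpha)})$ intervals. This proves (c). For (b), take $\alpha$ close to $1$.

(d) Here $V$ depends only on $t$, so $\kappa(s,t)=\int_s^tV$. Moreover, $\int_0^TV\le CK^{1/2}$. ∎

The separation of binding from dissociation is not needed for global existence [3], but Theorem 1 depends on it. Consider the approximate majority network [14]

$$X+Y\to2Z,\qquad X+Z\to2X,\qquad Y+Z\to2Y,$$

with all constants equal to $K$. For constant initial values, $(u_X-u_Y)'=Ku_Z(u_X-u_Y)$. Perturbations of the state $(1,1,1)$ therefore grow like $e^{Kt}$.

## 4 Example: A Switch Fed by a Reaction Front

The example has species $A$, $B_1,\dots,B_5$, $X_1,\dots,X_5$, $Y_1$, $Y_2$, all with diffusivity $1$. We use the same letters for their concentrations. Five bindings form the *switch*:

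$$X_1+X_1\xrightarrow{K/9}X_3,\qquad X_1+X_2\xrightarrow{K/30}Y_1,$$

$$X_2+X_3\xrightarrow{K/5}X_4,\qquad X_2+X_4\xrightarrow{3K/10}X_5,\qquad X_2+X_5\xrightarrow{2K/5}Y_2.$$

Five more bindings feed it:

$$A+B_i\xrightarrow{\varepsilon K}X_i,\qquad i=1,\dots,5.$$

Here $\varepsilon\in(0,1]$ will depend only on $\Omega$ and $T$. The categories are $1$ for $A$, $(1,1,3,5,7)$ for the $B_i$, $(2,2,4,6,8)$ for the $X_i$, and $(4,10)$ for the $Y_i$. We observe $Y_1$, with $Y_1(\cdot,0)=Y_2(\cdot,0)=1$ and data $c=1-t/T$. We assume that the fixed bounds in $\Theta_K$ admit diffusivities and rate constants equal to $1$, and initial values in $[1/8,10]$.

With equal diffusivities, $\sum_im_iu_i$ solves the heat equation. So on any bounded domain, (1) has a bounded global solution, defined through the Neumann semigroup, which is differentiable in $(k,I)$. Gronwall's inequality bounds these derivatives by $\exp(CK)$.

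**Theorem 2.** *For all large $K$, there are initial values in $[1/8,10]$ for which this network satisfies*

$$\min\{\|\nabla_IJ\|_{L^2},|\nabla_kJ|\}\ge\exp(c_0K^\gamma)$$

*in each of the following cases:*

- *(a) $\Omega$ is any bounded Lipschitz domain and $\gamma=2/3$;*
- *(b) $\Omega$ is a circular sector of angle $\omega\in(\pi,2\pi)$ and $\gamma=2\omega/(2\omega+\pi)$;*
- *(c) $\gamma<1$ is arbitrary and $\Omega$ is a suitable bounded cone in $\mathbb R^3$, depending on $\gamma$.*

*Moreover, a variant of the network with spatially constant initial values satisfies $\|\nabla_IJ\|_{L^2}\ge\exp(c_0K^{1/2})$ on every bounded domain.*

The scaling of $A+B$ fronts goes back to [10], and such fronts are used to localize instabilities in [11]. The determinant test below is in the spirit of [12]. Our switch has no autocatalytic reaction, since the class in [1] excludes them.

### 4.1 The switch

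Write the contribution of the switch to the equations for $X$ as $Kq(X)$, and put $x^*=(3,10,1,1,1)$.

**Lemma 3.** *We have $q(x^*)=-x^*$. The Jacobian $q'(x^*)$ is invertible and has an eigenvalue $\sigma>0$, with an eigenvector $\xi$ satisfying $\xi_1/3+\xi_2/10=1$.*

*Proof.* At $x^*$, the five fluxes divided by $K$ are $1,1,2,3,4$. This gives $q(x^*)=-x^*$ and

$$q'(x^*)=\begin{pmatrix}-5/3&-1/10&0&0&0\\-1/3&-1&-2&-3&-4\\2/3&-1/5&-2&0&0\\0&-1/10&2&-3&0\\0&-1/10&0&3&-4\end{pmatrix}.$$

The lower right $3\times3$ block has determinant $-24$. Its Schur complement has rows $(-5/3,-1/10)$ and $(-7/3,-1/10)$, and so has determinant $-1/15$. Hence $\det q'(x^*)=8/5$. A real matrix of odd size with positive determinant has a positive eigenvalue.

The first row of the eigenvalue equation reads $(\sigma+4/3)\xi_1=-(\xi_1/3+\xi_2/10)$. If the right side vanished, then $\xi_1=\xi_2=0$, and the last three rows would give $\xi=0$. We may therefore normalize $\xi$ as stated. ∎

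### 4.2 The front

Let $\Phi$ be a Neumann eigenfunction of $-\Delta$ with eigenvalue $\lambda$ and $|\Phi|\le1$. We assume the following for some $\alpha\in(0,1]$ and $C_*$.

**(H)** For every small $r$ there is a ball $\mathcal B_{4r}(x_r)\subset\Omega$ on which $|\Phi|\le C_*r^\alpha$. Each of $\Phi$ and $-\Phi$ exceeds $r^\alpha/C_*$ somewhere in $\mathcal B_r(x_r)$.

Choose the initial values $A=2+\Phi$, $B_i=x_i^*/8$ and $X=x^*$. By uniqueness and Lemma 3, the solution has the form $B_i=x_i^*B/16$ and $X=x^*\varphi$, where

$$(\partial_t-\Delta)A=(\partial_t-\Delta)B=-\varepsilon KAB,\qquad(\partial_t-\Delta)\varphi=\frac{\varepsilon K}{16}AB-K\varphi^2.$$

In particular, $A-B=e^{-\lambda t}\Phi$. Let $\lambda_1$ be the first Dirichlet eigenvalue of the unit ball, and let $\chi$ be its positive eigenfunction with maximum $1$.

**Lemma 4.** *Assume (H), and put $r=(\varepsilon K)^{-1/(2+\alpha)}$. If $\varepsilon$ is fixed small enough, then for all large $K$,*

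$$\sigma K\varphi\ge(\lambda_1+1)\,r^{-2}\qquad\text{on }\mathcal B_r(x_r)\times[4r^2,T].$$

*Proof.* Set $y=(x-x_r)/r$ and $s=t/r^2$. Divide $A,B,\varphi$ by $r^\alpha$, keeping their names. On $\mathcal B_4\times(0,T/r^2]$ we then have $|A-B|\le C_*$ and

$$(\partial_s-\Delta)A=(\partial_s-\Delta)B=-AB,\qquad(\partial_s-\Delta)\varphi=AB/16-\varphi^2/\varepsilon.$$

The constants in the rest of this proof are independent of $\varepsilon$.

Where $w=A-C_*$ is positive, it satisfies $(\partial_s-\Delta)w\le-w^2$. Comparison with $1/s+C(16-|y|^2)^{-2}$ gives $A\le C$ on $\mathcal B_3$ for $s\ge1$. The same holds for $B$. So $A$ and $B$ are positive solutions of linear equations with bounded potentials there.

By (H), at every time each of them exceeds $e^{-\lambda T}/C_*$ somewhere in $\mathcal B_1$. The parabolic Harnack inequality now gives $AB/16\ge c_1$ on $\mathcal B_2$ for $s\ge3$.

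If $c_2(1+\lambda_1)+c_2^2\le c_1$, then $c_2\sqrt\varepsilon\,\chi(y/2)\min\{s-3,1\}$ is a subsolution for $\varphi$ on $\mathcal B_2$ for $s\ge3$. Hence $\varphi\ge c_3\sqrt\varepsilon$ on $\mathcal B_1$ for $s\ge4$. In the original variables, this says $\sigma K\varphi\ge\sigma c_3\varepsilon^{-1/2}r^{-2}$. It remains to choose $\varepsilon$ small. ∎

*Proof of Theorem 2.* Assume (H), and perturb the initial value of $X$ in the constant direction $\xi$. The species $A$ and $B_i$ are unaffected. The variations of $X$ and $Y_1$ are $\xi\psi$ and $\dot Y_1$, where

$$(\partial_t-\Delta)\psi=\sigma K\varphi\psi,\quad\psi(\cdot,0)=1;\qquad(\partial_t-\Delta)\dot Y_1=K\varphi\psi,\quad\dot Y_1(\cdot,0)=0. \tag{9}$$

We have $\psi\ge1$ everywhere. By Lemma 4 and comparison, $\psi\ge e^{s-4}\chi(y)$ for $|y|\le1$ and $s\ge4$. Since $Y_1-c\ge t/T$ and $\dot Y_1\ge0$, the variation of the cost satisfies

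$$\dot J=\iint(Y_1-c)\dot Y_1\ge\frac T4\int_0^{T/2}\!\!\int_\Omega K\varphi\psi\ge c_4r^\eta e^{T/(2r^2)}. \tag{10}$$

As $r^{-2}=(\varepsilon K)^{2/(2+\alpha)}$, this proves the bound for $\nabla_IJ$ with $\gamma=2/(2+\alpha)$.

For $\nabla_kJ$, note that the $5\times5$ stoichiometric matrix of the switch is invertible, because it is a factor of $q'(x^*)$. So there is a direction of size $O(K)$ in the five rate constants that forces the equation for $X$ by $K\varphi^2\xi$. In (9), $\psi$ now starts from zero and has the extra source $K\varphi^2$. Comparison gives $\psi\ge c_5r^\alpha(e^{s-4}-1)\chi(y)$ on the same set. The equation for $\dot Y_1$ gains a term $O(K)$, which changes $\dot J$ by $O(K)$. The estimate (10) thus persists up to powers of $K$.

We next verify (H).

(a) On a Lipschitz domain, take a nonconstant Neumann eigenfunction. It is bounded and changes sign. Some ball in $\{\Phi>0\}$ touches $\{\Phi=0\}$ at an interior point of $\Omega$, and Hopf's lemma gives $\nabla\Phi\ne0$ there. Taking this point as $x_r$ proves (H) with $\alpha=1$.

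(b), (c) Let $\Omega=\{x:0<|x|<1,\ x/|x|\in\Sigma\}$ for a smooth domain $\Sigma$ in the unit sphere. Let $\Psi$ be a Neumann eigenfunction of $\Sigma$ with eigenvalue $\alpha(\alpha+\eta-2)$, where $0<\alpha<1$. Separation of variables gives a bounded Neumann eigenfunction of $\Omega$,

$$\Phi=c_6|x|^\alpha\Psi(x/|x|)\,(1+O(|x|^2)).$$

Choose $\hat x\in\Sigma$ where $\Psi$ changes sign. Then (H) holds with $x_r=Cr\hat x$ for a large fixed $C$. For a sector, $\alpha=\pi/\omega$. In $\mathbb R^3$, let $\Sigma$ consist of two caps joined by a thin strip. Its first positive Neumann eigenvalue tends to zero with the width of the strip, so $\alpha$ can be arbitrarily small.

For the last assertion, delete $A$ and give $B_i$ the category of $X_i$. Replace the feeding reactions by conversions $B_i\to X_i$ with rate constant $1$, and start from $B_i=X_i=x_i^*$. Then $X=x^*\varphi$ with $\varphi'=e^{-t}-K\varphi^2$, so $\varphi\ge(e^{-T}/K)^{1/2}$. Now (9) gives $\psi\ge\exp(\sigma t\sqrt{Ke^{-T}})$, and the first inequality in (10) applies. ∎

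## 5 Conclusion

The gradient bounds of [1] cannot be made polynomial in the binding rate. On smooth convex domains they can be made subexponential. The optimal exponent there is $1/2$ for constant initial values and $2/3$ in one dimension. It is also $2/3$ for equal diffusivities, up to an arbitrarily small loss. On general bounded domains no exponent below $1$ is valid.

These are worst-case statements, and we make no claim about typical parameters. For unequal diffusivities on smooth convex domains of dimension at least two, we have only shown that the optimal exponent lies in $[2/3,1)$.

## Appendix A: Segregation of Two Reactants

In the appendices $\Omega$ is smooth and convex. When the diffusivities are equal, we rescale time so that they equal $1$. Write

$$Q_r(x,t)=(\Omega\cap\mathcal B_r(x))\times(t-r^2,t],\qquad Q'_r(x,t)=(\Omega\cap\mathcal B_{2r}(x))\times[t-r^2,t].$$

We use the same notation in the dilates $\Omega/\ell$ with $\ell\le\sqrt T$. All constants are uniform in $\ell$.

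Suppose that $w\ge0$ satisfies $(\partial_t-d_i\Delta)w\le G-R$ weakly, with the Neumann condition and $G,R\ge0$. Then

$$\iint_{Q_r}R\le Cr^\eta\sup_{Q_r'}w+\iint_{Q_r'}G. \tag{11}$$

To see this, test with a radially decreasing cutoff $\zeta$ that equals $1$ on $\mathcal B_r$ and vanishes outside $\mathcal B_{2r}$. Convexity gives $\partial_\nu\zeta\le0$. So the boundary term is controlled by $\int_{\partial\Omega}|\partial_\nu\zeta|=-\int_\Omega\Delta\zeta\le Cr^{\eta-2}$.

We also use the weak Harnack inequality [17], which extends to the boundary by reflection. It says that a nonnegative Neumann supersolution on $Q_r(x,t)$ has mean at most $C$ times its infimum on $Q_{r/8}(x,t)$, where the mean is taken over

$$Q_r^-=(\Omega\cap\mathcal B_{r/2}(x))\times(t-r^2/4,\,t-r^2/8).$$

Product estimates like the next one are usually derived from monotonicity formulas [15, 6]. For equal diffusivities we use the doubling method of Ishii and Lions [16]. In Lemma 5 and below, $U_j^+$ denotes a positive part.

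**Lemma 5.** *Let $k>0$. Suppose that $U_1,U_2\le1$ are $C^{2,1}$ on $\overline{Q_2}$, satisfy the Neumann condition, and obey $(\partial_t-d_j\Delta)U_j\le-kU_1^+U_2^+$. Then for $0<r\le1/2$,*

$$\sup_{Q_r}U_1^+\cdot\sup_{Q_r}U_2^+\le C\big(r+k^{-1/(2+\beta)}\big)^{2\beta}.$$

*Here $\beta\in(0,1]$ depends only on $\Omega,T,d^L,d^U$, and $\beta=1$ if $d_1=d_2=1$.*

*Proof for general diffusivities.* The functions $U_j^+$ satisfy the same inequalities weakly. For $r\le1$, let $a_j=\sup_{Q_r}U_j^+$ and $\Pi(r)=a_1a_2$. By (11),

$$k\iint_{Q_{r/2}}U_1^+U_2^+\le Cr^\eta\min_ja_j.$$

Suppose that $\Pi(r)>0$ and $kr^2\max_ja_j\ge L$, where $L$ is a large constant. Then both inequalities $U_j\ge a_j/2$ hold on at most half of $Q_r^-$. So for one index $j$, we have $U_j\le a_j/2$ on at least a quarter of $Q_r^-$. The weak Harnack inequality for $a_j-U_j^+$ gives $\Pi(r/8)\le8^{-2\beta}\Pi(r)$, for some $\beta\in(0,1)$.

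Otherwise $\Pi(r)\le(L/kr^2)^2$. This is at most $L^2r^{2\beta}$ when $r\ge k^{-1/(2+\beta)}$. Iteration from $r=1$ and the monotonicity of $\Pi$ prove the claim.

*Proof for $d_1=d_2=1$.* Fix $(x_1,t_1)\in Q_{1/2}$. For $x,y\in\overline{\Omega\cap\mathcal B_1(x_1)}$ and $t_1-1\le t\le t_1$, define

$$W=\delta+L\,\phi(|x-y|)+|x-x_1|^2+|y-x_1|^2+t_1-t.$$

Here $\phi(s)=s-s^2/8$, $L=4\eta+10$, and $\delta=C_2k^{-1/3}$ with $C_2$ large. We claim that

$$U_1^+(x,t)\,U_2^+(y,t)\le W^2. \tag{12}$$

Suppose not. Put $w_1=\frac12\log U_1(x,t)$ and $w_2=\frac12\log U_2(y,t)$ where they are defined. Then $w_1+w_2-\log W$ has a positive maximum.

At the maximum $W<1$, so $|x-x_1|<1$, $|y-x_1|<1$ and $t>t_1-1$. Neither $x$ nor $y$ lies on $\partial\Omega$. Indeed, by convexity, moving a boundary point inward decreases $W$ to first order, while $\partial_\nu w_j=0$. If $x=y$, we move both points together. We also have

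$$(\partial_t-\Delta)w_1\le2|\nabla w_1|^2-\tfrac k2U_2^+(x,t),\qquad(\partial_t-\Delta)w_2\le2|\nabla w_2|^2-\tfrac k2U_1^+(y,t). \tag{13}$$

First suppose that $x\ne y$. Let $\mathcal R$ be the reflection in the hyperplane orthogonal to $x-y$, frozen at the maximum. Let $\mathcal L$ be the sum of the second derivatives in the directions $(b,\mathcal Rb)$, with $b$ running over an orthonormal basis. Then $\mathcal L(w_1+w_2)=\Delta w_1+\Delta w_2$.

At the maximum, $\nabla w_1=\nabla_xW/W$ and $\nabla w_2=\nabla_yW/W$. Hence (13) gives

$$(\partial_t-\mathcal L)W\le\frac{2|\nabla_xW|^2+2|\nabla_yW|^2-|\nabla_xW+\mathcal R\nabla_yW|^2}{W}=\frac{|\nabla_xW-\mathcal R\nabla_yW|^2}{W}.$$

The terms containing $\phi'$ cancel in the last numerator. That numerator equals $4|(x-x_1)-\mathcal R(y-x_1)|^2\le8W$. On the other hand,

$$(\partial_t-\mathcal L)W=-1-4L\phi''-4\eta=9,$$

which is a contradiction.

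Now suppose that $x=y$. Since $W$ is Lipschitz in each space variable with constant $L+2$, we have $|\nabla w_j|\le(L+2)/W$. Along the diagonal, $(\partial_t-\Delta)\log W\ge-(1+4\eta)/W$. Adding the inequalities (13) and using $(U_1+U_2)/2>W$, we obtain

$$kW^3\le4(L+2)^2+1+4\eta.$$

This contradicts $W\ge\delta$ when $C_2$ is large, and (12) follows.

Taking $(x,t)=(x_1,t_1)$ in (12) gives the case $t=t_1$ of

$$U_1^+(x_1,t_1)\,U_2^+(y,t)\le C\big(\delta^2+|y-x_1|^2+2\eta(t-t_1)\big),\qquad|y-x_1|\le1.$$

The right side solves the heat equation in $(y,t)$ and has positive normal derivative on $\partial\Omega$. For $C\ge1$ and $t\ge t_1$, it is at least $1$ on $|y-x_1|=1$. By comparison, the inequality persists for $t\ge t_1$. Exchanging $U_1$ and $U_2$ covers the other order of times and proves the lemma. ∎

## Appendix B: Proof of Proposition 1

We use the standard bounds [18, 19], valid for $t\le T$:

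- The kernel of $P^i_t$ is at most $Ct^{-\eta/2}e^{-|x-y|^2/(Ct)}$.
- $\sqrt t\,\|\nabla P^i_tG\|_\infty+t\,\|\partial_tP^i_tG\|_\infty\le C\|G\|_\infty$.

Fix $\alpha<\beta$, with $\beta$ from Lemma 5. For $G\ge0$, put

$$\langle G\rangle_r=r^{-\eta}\iint_{Q_r(x,t)}G,\qquad[G]=\sup\big\{(\sqrt t/r)^\alpha\langle G\rangle_r:\ x\in\Omega,\ 2r^2\le t\le T\big\}.$$

Let $M=\max\{1,\sup u_i\}$ and $S=M+\sum_{\rm bindings}[R_\rho]$. This is finite for each fixed $K$. We will show that $S\le C$.

**Step 1: potentials and oscillations.** For $2\tau\le t$,

$$\int_{t-\tau}^t\big(P^i_{t-s}+P^i_{s-t+\tau}\big)G(s)\,ds\le C[G](\tau/t)^{\alpha/2}. \tag{14}$$

For each kernel, cut the interval into dyadic slabs according to the distance from its singular time. Cover a slab of thickness $r^2$ by cylinders of radius $r$. By the Gaussian bound, that slab contributes at most $C[G](r/\sqrt t)^\alpha$. Summing proves (14). In particular, (3) follows once $S\le C$.

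We next claim that

$$\operatorname*{osc}_{Q_r(x,t)}u_i\le CS(r/\sqrt t)^\alpha\qquad\text{for }16r^2\le t. \tag{15}$$

Note that $[\,|f_i|\,]\le CS$. Put $t_j=t-4^jr^2$, and apply Duhamel's formula from the earliest $t_j$ with $t_j\ge3t/4$. The free term has oscillation at most $CMr/\sqrt t$ on $Q_r$. By (14), the sources after $t_1$ contribute at most $CS(r/\sqrt t)^\alpha$.

For $j\ge1$, the sources in $(t_{j+1},t_j)$ produce a function of size $CS(2^jr/\sqrt t)^\alpha$ at time $t_j$. By the derivative bounds, its oscillation on $Q_r$ is at most $C2^{-j}$ times that size. The series converges because $\alpha<1$, which proves (15).

**Step 2: the supremum.** As in [3], put $w=\int_0^t\sum_im_id_iu_i\,ds$. Then $\Delta w=\sum_im_i(u_i-u_i^0)$, so $\partial_tw\le d^U\Delta w+C$. The maximum principle gives $w\le Ct$.

Thus the mean of $u_i(x,\cdot)$ over $(t-r^2,t)$ is at most $Ct/r^2$. Apply (15) with $r/\sqrt t$ small and fixed. For every $\epsilon>0$, we obtain

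$$M\le\epsilon S+C_\epsilon. \tag{16}$$

**Step 3: one binding.** Fix a binding $\rho:a+b\to p$, and write $R=ku_au_b$. Let $S_\rho$ be $M$ plus the sum of $[R_{\rho'}]$ over the bindings $\rho'$ that produce $a$ or $b$. Then $[f_a^+]+[f_b^+]\le CS_\rho$. We claim that for every $\vartheta\in(0,1/4)$,

$$[R]\le C\vartheta^{\beta-\alpha}S+C_\vartheta S_\rho, \tag{17}$$

where $C$ is independent of $\vartheta$.

Consider a cylinder $Q_r(x,t)$ in the definition of $[R]$, and put $\ell=r/\vartheta$. If $144\ell^2>t$, then (11) for $u_a$ gives $(\sqrt t/r)^\alpha\langle R\rangle_r\le C_\vartheta S_\rho$.

Otherwise, measure lengths in units of $\ell$, times in units of $\ell^2$, and concentrations in units of $S(\ell/\sqrt t)^\alpha$. We keep the name $k$ for the rescaled rate constant. In these units $\langle R\rangle_3\le3$. By (15), $u_a$ and $u_b$ have oscillation at most a constant $L$ on $Q_3$.

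For $j=a,b$, let $h_j$ solve the Neumann heat equation with diffusivity $d_j$ and source $f_j^+$, starting from zero at the bottom time of $Q_3$. By (14) and the definition of $[\,\cdot\,]$, there is a number $h=CS_\rho/S$ such that

$$0\le h_j\le h,\qquad\vartheta^{-\eta}\iint_{Q'_\vartheta}f_j^+\le h.$$

The functions $U_j=u_j-h_j$ satisfy $(\partial_t-d_j\Delta)U_j\le-R\le-kU_a^+U_b^+$. We have two bounds at our disposal, the first from (11):

$$\langle R\rangle_\vartheta\le C\min_{j=a,b}\sup_{Q_{2\vartheta}}U_j^++Ch,\qquad\langle R\rangle_\vartheta\le C\vartheta^2\sup_{Q_1}R. \tag{18}$$

To prove (17), it suffices to show that $\langle R\rangle_\vartheta\le C\vartheta^\beta+C_\vartheta h$. There are three cases.

*(I) Both $u_a$ and $u_b$ exceed $2L$ somewhere in $Q_3$.* Then $R$ varies by a factor of at most $4$ on $Q_3$. Hence $\langle R\rangle_\vartheta\le C\vartheta^2\langle R\rangle_3\le C\vartheta^2$.

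*(II) Only one of them does, say $u_a$.* Put $\Lambda=k\sup_{Q_3}u_a$, so that $\Lambda u_b/2\le R\le\Lambda u_b$ on $Q_3$. Then $(\partial_t-d_b\Delta+\Lambda/2)U_b\le0$. For $(x_1,t_1)\in Q_1$, compare $U_b$ on $Q_1(x_1,t_1)$ with

$$2L\big(|x-x_1|^2+t_1-t+C/\Lambda\big).$$

This gives $U_b\le C/\Lambda$ on $Q_1$. If $\Lambda\ge\vartheta^{-2}$, use the first bound in (18). Otherwise $R\le C+\vartheta^{-2}h$ on $Q_1$, and we use the second.

*(III) Neither does.* Apply Lemma 5 to $U_a/(2L)$ and $U_b/(2L)$. If $k\ge\vartheta^{-(2+\beta)}$, one of $U_a^+$, $U_b^+$ is at most $C\vartheta^\beta$ on $Q_{2\vartheta}$, and we use the first bound in (18).

Otherwise, apply the lemma around each point of $Q_1$ and let its radius tend to zero. This gives $U_a^+U_b^+\le Ck^{-2\beta/(2+\beta)}$ on $Q_1$. Therefore

$$R\le Ck^{(2-\beta)/(2+\beta)}+Ckh\le C\vartheta^{\beta-2}+C_\vartheta h$$

on $Q_1$, and we use the second bound. This proves (17).

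**Step 4: induction on the category.** The bindings that appear in $S_\rho$ have products of lower category than the product of $\rho$. Starting from (16), we use (17) with $\vartheta$ small and argue by induction on that category. For every binding and every $\epsilon>0$, this gives $[R_\rho]\le\epsilon S+C_\epsilon$. Adding these inequalities and (16), with $\epsilon$ small, yields $S\le C$. ∎
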